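# A Sharp Worst-Case Bound for Learning a Monotone Wiener System from Arbitrary Data

Claude

*Autonomous unpublished manuscript*

***Abstract*— The mistake bound of the RANKTRON depends neither on the number of samples nor on the filter order, but it requires exact data and a piecewise linear nonlinearity, and it grows with the number of knots. This paper removes these three restrictions. For each $p>1$ we give a deterministic recursive predictor whose total squared error is $O(1+\sum_t e_t^2\log^p(2/|e_t|))$ on every bounded data sequence. Here $e_t$ are the residuals of any Lipschitz monotone Wiener model. The condition $p>1$ is necessary: for $p=1$ no predictor has such a bound, even if the nonlinearity is known. For filter order $d$ and disturbances of bounded energy, we also determine the minimax loss up to a factor $O(\log\log d)$. The predictor is explicit, but it is not computationally efficient.**

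## I. Introduction

A monotone Wiener model sends its input through an unknown linear filter $\mathbf h\in\mathbb R^d$ and then through an unknown monotone function $f$:

$$y_t=f(\mathbf h^T\mathbf u_t)+e_t .$$

The residuals $e_t$ collect noise and modelling errors, and nothing stochastic is assumed about them. A recursive predictor sees $\mathbf u_t$, announces $\hat y_t$ and then observes $y_t$. Its cumulative loss is $\mathcal L_n=\sum_{t\le n}(y_t-\hat y_t)^2$.

Pelckmans and Dai [1, Theorem 1] bound the loss of their RANKTRON by

$$\mathcal L_n\le L^2\Big(1+\sum_{k=1}^m z_k^2\Big)(r^2+m). \tag{1}$$

Here $\|\mathbf h\|_2=1$, $\|\mathbf u_t\|_2\le r$ and all residuals vanish. The function $f$ is $L$-Lipschitz and piecewise linear, with $m$ knots $z_k$ at prescribed output levels. Their extension to inexact data grows like $n\max_t e_t^2$. We show that, in normalized units,

$$\mathcal L_n\le C_p\Big(1+\sum_{t\le n}e_t^2\log_2^p\frac{2}{|e_t|}\Big) \tag{2}$$

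can be guaranteed for all data, all $n$ and $d$, and all Lipschitz monotone $f$ **if and only if $p>1$**.

For linear models the LMS filter satisfies (2) with $p=0$ [2], [3]. For a known nonlinearity, [4] gives bounds in terms of a matching loss, which is not controlled by $e_t^2$ when $f$ has flat pieces. Unknown nonlinearities are treated in the batch setting by the Isotron [5], [6]. For its online version, [7] proves non-constructively a regret of order $\sqrt n$, up to logarithms. The closest recent work is [8], which concerns exact data. It obtains constant loss for the known nonlinearity $\max(z,0)$, and bounds polylogarithmic in $d$ for networks of such units. It also asks for guarantees that are essentially linear in the loss of the best model. Our results answer this question for monotone Wiener models, and show that a dimension-free bound cannot be exactly linear.

The algorithm takes its updates along input differences from [1], and its thresholds from PRANK [9]. Reducing regression to binary decisions with varying gaps is in the spirit of [10]. We also use second-order multiplicative weights [11], Gaussian comparison measures as in PAC-Bayesian margin bounds [12], and chaining of experts [13]. The new step is to use these to truncate a linear predictor differently at each scale, while all scales share one weight vector.

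Section II presents the algorithm, proves (2) and gives the lower bound. Section III treats disturbances of bounded energy and IIR filters, and Section IV lists open questions.

## II. Recursive Identification

### A. Monotone Wiener Models and Residuals

The data satisfy $\|\mathbf u_t\|_2\le r$ and $y_t\in[\underline f,\overline f]$, and are otherwise arbitrary.

**Definition 1 (Lipschitz Wiener Model)** *A model is a pair $(\mathbf h,f)$ with $\|\mathbf h\|_2\le1$ and $f:[-r,r]\to[\underline f,\overline f]$ an $L$-Lipschitz function. It is monotone if $f$ is nondecreasing. Its residuals are $e_t=y_t-f(\mathbf h^T\mathbf u_t)$.*

Nonincreasing functions are covered by changing the sign of $\mathbf h$. The predictor knows $r$, $L$ and $[\underline f,\overline f]$. Put $M=\max(Lr,\overline f-\underline f)$. After replacing $\mathbf u$ by $\mathbf u/r$ and $y$ by $(y-\underline f)/M$, we may assume that $r=L=1$ and that the range is $[0,1]$. These units are used unless $M$ appears.

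We write $I(\cdot)$ for an indicator and $C$ for absolute constants, which may change from line to line. Terms $e^2\log^p(2/|e|)$ are zero when $e=0$.

### B. The Basic Recursion

In place of a fixed set of knots we use thresholds at all resolutions $\gamma_k=2^{-k}$, $k\ge1$.

**Definition 2 (Cells)** *A cell is a pair $(k,c)$ with scale $k\geq 1$ and level $c\in\gamma_k\mathbb Z\cap(0,1)$. It is active at time $t$ if $\gamma_k\ge1/t$. Given a real score $s$ for the cell, a value $y$ refutes it if, for some $b\in\{-1,1\}$,*

$$b(y-c)\ge2\gamma_k\quad\text{and}\quad bs\le0. \tag{3}$$

---

**Algorithm 1** The Multiscale RANKTRON

**Require:** Rules for scoring and updating cells, and a fixed rule for ties.

**for** $t=1,2,\dots$ **do**

1. Compute the scores of the active cells from $\mathbf u_t$. Let $R_t(y)$ be the largest $\gamma_k$ among the active cells refuted by $y$, or $0$ if there is none.
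2. Predict a minimizer $\hat y_t$ of $R_t$ over $[0,1]$.
3. Observe $y_t$ and set $\rho_t=R_t(y_t)$. If $\rho_t>0$, update one cell $(k_t,c_t)$ that is refuted by $y_t$ and has $\gamma_{k_t}=\rho_t$. Denote its score by $s_t$ and its sign in (3) by $b_t$.

**end for**

---

A minimizer exists because $R_t$ takes finitely many values.

**Lemma 1 (Loss and Updates)** *For any scores, $\mathcal L_n\le200+100\sum_{t\le n}\rho_t^2$.*

*Proof:* It suffices to show $|y_t-\hat y_t|\le10\max(\rho_t,1/t)$. If this fails, choose $k$ with $|y_t-\hat y_t|/10<\gamma_k\le|y_t-\hat y_t|/5$. This scale is active. It has a level between $y_t$ and $\hat y_t$ at distance at least $2\gamma_k$ from both, so one of the two values refutes that cell. This contradicts $R_t(\hat y_t)\le R_t(y_t)=\rho_t<\gamma_k$. ∎

Relative to a model, call update $t$ *clean* if $|e_t|\le\rho_t$, and *corrupted* otherwise. By (3), a clean update satisfies

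$$b_t\big(f(\mathbf h^T\mathbf u_t)-c_t\big)\ge\rho_t. \tag{4}$$

The scores are assembled from the following device.

**Definition 3 (Pool)** *A pool has a rate $\eta>0$ and a probability measure $\Pi$ on a set of experts, initially a prior $\Pi_0$. When a cell of scale $k$ consults the pool, each expert gives a real advice $g$, and the pool outputs*

$$o=(\eta\gamma_k)^{-1}\,\mathbb E_\Pi\tanh(\eta\gamma_k g).$$

*Updating the pool at time $t$ multiplies $\Pi$ by $1+b_t\tanh(\eta\rho_tg_t)$ and renormalizes. Here $g_t$ is the advice given to the updated cell, and $o_t$ denotes the corresponding output.*

**Lemma 2 (Pool Inequality)** *Let $Q$ be a probability measure on the experts under which the advice is square integrable. Summing over the updates of the pool up to time $n$,*

$$\sum_t\rho_tb_to_t\ge\sum_t\mathbb E_Q\Big[\rho_tb_tg_t-\frac\eta2\rho_t^2g_t^2\Big]-\frac{\mathrm{KL}(Q\|\Pi_0)}{\eta}.$$

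*Proof:* The normalizing constant at update $t$ is $1+\eta\rho_tb_to_t$. Hence

$$\eta\sum_t\rho_tb_to_t\ge\sum_t\ln(1+\eta\rho_tb_to_t)=\ln\mathbb E_{\Pi_0}\prod_t\big(1+b_t\tanh(\eta\rho_tg_t)\big).$$

Now use $1+b\tanh x=e^{bx}/\cosh x\ge e^{bx-x^2/2}$, followed by Jensen's inequality in the form $\ln\mathbb E_{\Pi_0}e^F\ge\mathbb E_QF-\mathrm{KL}(Q\|\Pi_0)$. ∎

### C. The Multiscale RANKTRON for an Unknown $(\mathbf h,f)$

Where $f$ is flat, a small residual can hide a large error in $\mathbf h^T\mathbf u_t$. We therefore truncate the linear score, at scale $k$, to a size $K_k\gamma_k$. Fix a sequence with

$$K_1=1,\qquad K_k\le K_{k+1}\le\sqrt2K_k, \tag{5}$$

and put

$$a_k=K_k\gamma_k,\qquad \ell_k=\ln(2kK_k),\qquad \sigma_k=2^{-10}a_k/\sqrt{\ell_k},\qquad\sigma_0=\sigma_1 .$$

For $k\ge2$ we have $\sqrt2\le a_{k-1}/a_k\le2$ and $1\le\ell_k/\ell_{k-1}\le5/2$. Consequently $\sum_ka_k<2$ and $\sigma_k\le\sigma_{k-1}\le4\sigma_k$. Let $T_0(x)=x$ and $T_k(x)=xI(|x|\le a_k)$.

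**Definition 4 (Scores)** *The cells share a vector $\mathbf w$, initially $0$. Each cell stores the input and sign $(\mathbf u',b')$ of its last update, initially $(0,1)$. With $\mathbf q=\mathbf u_t-\mathbf u'$, the score of $(k,c)$ is*

$$s=\mathbf w^T\mathbf q+\gamma_kb'+\sum_{j=1}^k o(\mathcal A_j)+o(\mathcal B_k), \tag{6}$$

*where $o(\cdot)$ denotes the output of one of the following pools.*

- *Pool $\mathcal A_j$ has experts $\omega\in\mathbb R^d$, prior $\mathcal N(0,\sigma_j^2I_d)$ and rate $\eta_j=K_j/(75a_j^2)$. Its advice is*
$$g^{(j)}=T_j(\omega^T\mathbf q)-\mathbb E_\zeta T_{j-1}(\omega^T\mathbf q+\zeta),\qquad \zeta\sim\mathcal N\big(0,(\sigma_{j-1}^2-\sigma_j^2)\|\mathbf q\|_2^2\big).$$
- *Pool $\mathcal B_k$ has experts $(\omega,\theta)$, where $\theta$ is a nondecreasing map from the levels of scale $k$ to $\frac{\gamma_k}{16}\mathbb Z\cap[-2,2]$. The prior is the product of $\mathcal N(0,\sigma_k^2I_d)$ and the uniform measure. The rate is $1/(20a_k\gamma_k)$, and the advice is*
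$$20a_k\,\mathrm{sign}(\tilde x)\,I(|\tilde x|>a_k/8),\qquad\tilde x=\omega^T\mathbf u_t-\theta(c).$$

*An update of $(k,c)$ adds $\rho_tb_t\mathbf q/16$ to $\mathbf w$, updates $\mathcal A_1,\dots,\mathcal A_k$ and $\mathcal B_k$, and then stores $(\mathbf u_t,b_t)$ in the cell.*

**Theorem 1 (Mistake Bound for Arbitrary Data)** *Let $p>1$, and run Algorithm 1 with Definition 4 and $K_k=\big(1+\frac{k-1}{3p}\big)^p$. For every dataset, every $n$ and every monotone model $(\mathbf h,f)$,*

$$\sum_{t=1}^n(y_t-\hat y_t)^2\le C_p\Big(M^2+\sum_{t=1}^ne_t^2\log_2^p\frac{2M}{|e_t|}\Big), \tag{7}$$

*where $C_p$ depends only on $p$.*

In the setting of (1) we have $(\overline f-\underline f)^2\le L^2(z_m-z_1)^2\le2L^2\sum_kz_k^2$. So $M^2$ never exceeds the right side of (1), which is of order $m^2$ for evenly spread knots. The total loss also stays bounded under residuals as slowly decaying as $|e_t|\le Mt^{-0.51}$. If instead all residuals have the same size, [1, Corollary 1] has the better coefficient of $n$.

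The proof needs two lemmas. Put $\epsilon=2^{-15}$ and $\epsilon_k=\epsilon/(k^2K_k)$. A centred Gaussian variable $\xi$ with standard deviation at most $8\sigma_k$ satisfies

$$\Pr(|\xi|>a_k/16)\le2e^{-32\ell_k}\le\epsilon_k^2. \tag{8}$$

Let $Q_j=\mathcal N(\mathbf h,\sigma_j^2I_d)$. Its divergence from $\mathcal N(0,\sigma_j^2I_d)$ is at most $1/(2\sigma_j^2)$.

**Lemma 3 (Truncation)** *Let $\|\mathbf q\|_2\le2$, $\Delta=\mathbf h^T\mathbf q$, and*

$$\chi=\Delta+\sum_{j\le k}\mathbb E_{Q_j}g^{(j)},\qquad V=\sum_{j\le k}\frac{\eta_j}2\,\mathbb E_{Q_j}\big(g^{(j)}\big)^2 .$$

*Then $|\chi|\le a_k$ and $V\le K_k+\epsilon$. If $|\Delta|\le a_k/2$, then moreover $|\chi-\Delta|\le\epsilon\gamma_k$ and $V\le\epsilon$.*

*Proof:* Let $X_j\sim\mathcal N(\Delta,\sigma_j^2\|\mathbf q\|_2^2)$. Then $\mathbb E_{Q_j}g^{(j)}=\mathbb ET_j(X_j)-\mathbb ET_{j-1}(X_{j-1})$ and $\mathbb ET_0(X_0)=\Delta$. The sum telescopes to $\chi=\mathbb ET_k(X_k)$, so $|\chi|\le a_k$. If $|\Delta|\le a_k/2$, then $\mathbb EX_k^2\le a_k^2$, and Cauchy–Schwarz with (8) gives

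$$|\chi-\Delta|\le\mathbb E\big[|X_k|I(|X_k|>a_k)\big]\le a_k\epsilon_k\le\epsilon\gamma_k .$$

To bound $V$, take $\zeta$ as in Definition 4, independent of $X_j$, and set

$$Z=T_j(X_j)-T_{j-1}(X_j+\zeta)+\zeta I(|X_j|\le a_j).$$

Then $g^{(j)}=\mathbb E[Z\mid X_j]$, so $\mathbb E(g^{(j)})^2\le\mathbb EZ^2$. For $j\ge2$ we have $|Z|\le3a_j+|\zeta|$. For $j=1$ we have $|Z|\le|X_1|$ and $|\Delta|\le2=4a_1$. In both cases $(\mathbb EZ^4)^{1/4}\le5a_j$. Hence the $j$th term of $V$ is at most $K_j/6$.

Suppose now that $|\Delta|\notin(a_j/2,4a_j]$. If $X_j$ and $X_j+\zeta$ are both within $a_j/16$ of $\Delta$, then either neither is truncated or both are, and $Z=0$. By (8), $\Pr(Z\ne0)\le2\epsilon_j^2$, so Cauchy–Schwarz gives $\mathbb EZ^2\le50a_j^2\epsilon_j$. The $j$th term is then at most $\epsilon/(3j^2)$, and such terms sum to less than $\epsilon$.

Finally, at most six indices satisfy $a_j/2<|\Delta|\le4a_j$, and none with $j\le k$ does if $|\Delta|\le a_k/2$. ∎

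**Lemma 4 (Weighted Number of Updates)** *Assume (5) and let $N\le\infty$. Suppose the cells of scale $k\le N$ follow Definition 4, and the other cells leave $\mathbf w$ and these pools unchanged. Fix a monotone model. Let $S$ be the sum of $\rho_t^2$ over the updates $t\le n$ with $k_t\le N$. Let $D$ be the sum of $K_{k_t}\rho_t^2$ over the corrupted ones among them. Then*

$$S\le C\Big(1+D+\sum_{k\le N}\frac{\ell_k}{K_k}\Big).$$

*Proof:* Sums over $t$ run over the updates counted in $S$. The quantities $\mathbf q_t,\Delta_t,\chi_t,V_t$ refer to the updated cell, and $\mathbf w_t$ is the vector before the update.

Extend $f$ with slope one outside $[-1,1]$, and let $\tau_c=\min\{z:f(z)\ge c\}$. Then $f(\tau_c)=c$, $\tau_c\in[-2,2]$, and $\tau_c$ is nondecreasing in $c$. Put $x_t=\mathbf h^T\mathbf u_t-\tau_{c_t}$. Since $f$ is nondecreasing and 1-Lipschitz, (4) gives $b_tx_t\ge\rho_t$ at clean updates.

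Call an update *regular* if it is clean and $|x_t|\le a_{k_t}/4$. Set $v_t=b_tx_t-\rho_t$ at regular updates and $v_t=0$ at the others. Thus $0\le v_t\le a_{k_t}/4$.

*Step 1: comparison with the model.* Each update changes $\|\mathbf w-\mathbf h\|_2^2$ by at most $\frac18\rho_tb_t(\mathbf w_t-\mathbf h)^T\mathbf q_t+\rho_t^2/64$. Summing gives

$$\sum_t\rho_tb_t\mathbf w_t^T\mathbf q_t\ge\sum_t\rho_tb_t\Delta_t-8-S/8 .$$

Apply Lemma 2 to $\mathcal A_j$ with $Q_j$. The divergence term is at most $C\ell_j/K_j$.

Apply it to $\mathcal B_k$ with the product of $Q_k$ and the point mass at the map $\theta$ that rounds each $\tau_c$ down to the grid. There are $2^k-1$ levels and $64\cdot2^k+1$ grid points, hence at most $2^{65\cdot2^k}$ nondecreasing maps. The divergence term is therefore at most

$$20a_k\gamma_k\Big(\frac1{2\sigma_k^2}+65\cdot2^k\Big)\le C\Big(\frac{\ell_k}{K_k}+a_k\Big).$$

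Since $b_ts_t\le0$, inserting these inequalities in (6) yields

$$0\ge\sum_t(\alpha_t+\beta_t)-\frac S8-C\Big(1+\sum_{k\le N}\frac{\ell_k}{K_k}\Big). \tag{9}$$

Here $\alpha_t=\rho_tb_t(\chi_t+\rho_tb')-\rho_t^2V_t$, with $b'$ the stored sign, and $\beta_t$ is the expectation in Lemma 2 for the pool $\mathcal B_{k_t}$. In Steps 2 and 3 write $k=k_t$.

*Step 2: the terms $\beta_t$.* The quantity whose expectation is $\beta_t$ equals $10K_k\rho_t^2$ if $b_t\tilde x>a_k/8$. It equals $-30K_k\rho_t^2$ if $b_t\tilde x<-a_k/8$, and zero otherwise.

By (8), $|\tilde x-x_t|\le a_k/8$ with probability at least $1-\epsilon_k$. On this event a clean update cannot give the negative value, and a clean irregular update gives the positive one. As $K_k\epsilon_k\le\epsilon$, in all cases

$$\beta_t\ge\rho_t^2\big(10K_kI(t\text{ irregular})-40K_kI(t\text{ corrupted})-40\epsilon\big). \tag{10}$$

*Step 3: the terms $\alpha_t$.* Let $t'$ be the previous update of the same cell. If there is none, treat $t'$ as irregular, with $v_{t'}=0$. We claim that

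$$\alpha_t\ge(1-2\epsilon)\rho_t^2+\rho_t(v_t-v_{t'})-5K_k\rho_t^2\,I(t\text{ or }t'\text{ irregular}). \tag{11}$$

If both updates are regular, then $\Delta_t=x_t-x_{t'}$ has modulus at most $a_k/2$, and

$$b_t(\Delta_t+\rho_tb_{t'})=\rho_t+v_t-b_tb_{t'}v_{t'}\ge\rho_t+v_t-v_{t'} .$$

The second part of Lemma 3 then gives (11). Otherwise its first part gives $\alpha_t\ge-(2K_k+1+\epsilon)\rho_t^2$. The right side of (11) is in this case at most $(1+K_k/4-5K_k)\rho_t^2$, which is smaller because $K_k\ge1$.

*Step 4: summation.* Within one cell $\rho_t$ is constant, and the differences $v_t-v_{t'}$ telescope to a nonnegative number. Each irregular update occurs in at most two indicators in (11), and the first term of (10) pays for both. The first updates of the cells of scale $k$ cost at most a further $5\cdot2^kK_k\gamma_k^2=5a_k$. Hence

$$\sum_t(\alpha_t+\beta_t)\ge(1-42\epsilon)S-40D-10 .$$

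Together with (9) and $1-42\epsilon-\frac18>\frac12$, this proves the lemma. ∎

*Proof of Theorem 1:* The chosen sequence satisfies (5), since $K_{k+1}/K_k\le e^{1/3}<\sqrt2$. Also $(k/(3p))^p\le K_k\le k^p$, so $\sum_k\ell_k/K_k$ converges for $p>1$.

At a corrupted update, let $k_0\le k_t$ be the least $k\ge1$ with $\gamma_k<|e_t|$. As $|e_t|\le1$, we have $k_0\le\log_2(2/|e_t|)$. Since $K_k\gamma_k^2$ decreases in $k$,

$$K_{k_t}\rho_t^2\le K_{k_0}\gamma_{k_0}^2\le e_t^2\log_2^p(2/|e_t|).$$

Lemma 4 with $N=\infty$ and Lemma 1 now give (2). Restoring the units gives (7). ∎

### D. A Lower Bound for Individual Sequences

We next show that the logarithm in (7) belongs to the problem. Write $f_+(z)=\max(z,0)$.

**Theorem 2 (Failure at $p=1$)** *For all $\varepsilon,H>0$ there are an order $d$ and a random finite dataset in $\mathbb R^d\times[0,1]$ on which every predictor, possibly randomized, has expected loss at least $H$. Yet every realization has a model $(\mathbf h,f_+)$ with*

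$$\sum_te_t^2\log_2(2/|e_t|)\le\varepsilon .$$

So (2) is impossible for $p\le1$, whatever the constant. As in [1, Theorem 1], datasets consist of arbitrary vectors $\mathbf u_t$, and no shift structure is imposed. The proof rests on a construction that uses the unit norm of $\mathbf h$ again at every stage.

**Lemma 5 (Construction)** *Let $P_1\le\dots\le P_J$ be positive even integers. Put $n_j=P_1\cdots P_{j-1}$, with $n_1=1$, and $\delta_j=1/(P_j\sqrt{n_j})$. If $d\ge P_Jn_{J+1}$, there is a random dataset with $J$ stages such that:*

1. *Every predictor has expected loss at least $\sum_j1/(8P_j)$.*
2. *Every realization has a unit vector $\mathbf h$ such that, in each stage $j$, the model $(\mathbf h,f_+)$ has at most $n_j$ nonzero residuals, each equal to $\delta_j$.*
3. *If all $P_j=4$, the same $\mathbf h$ fits the data exactly with $f(z)=|z|$.*

*Proof:* We maintain an orthonormal system of vectors, partitioned into blocks. A *candidate* is the normalized sum of one vector from each block. Start with $n_{J+1}$ blocks of $P_J$ coordinate vectors, and run the stages in the order $j=J,\dots,1$.

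Write $P=P_j$. Stage $j$ begins with $Pn_j$ blocks of at least $P$ vectors. Keep $P$ vectors in each, and divide the blocks into $n_j$ groups of $P$ blocks. Each group is treated as follows.

Let $\mathbf v_{i,l}$ be the $l$th vector of its $i$th block, and put $\mathbf c_l=P^{-1/2}\sum_i\mathbf v_{i,l}$. For $\nu=1,\dots,P/2$ present the sample

$$\mathbf u^{(\nu)}=\frac1P\sum_{l=1}^P\mathbf c_l-\mathbf c_{2\nu},\qquad y^{(\nu)}=\delta_jB_\nu ,$$

where $B_\nu\in\{0,1\}$ is a fresh fair bit. The inputs have squared norm $1-1/P$. Each sample costs at least $\delta_j^2/4$ in expectation. The stage has $n_jP/2$ samples, so it costs at least $1/(8P)$. This proves the first claim.

Next define a $P\times P$ matrix $G$. If $B_\nu=1$, column $2\nu-1$ consists of ones, while column $2\nu$ has the entry $P/2$ in rows $2\nu-1$ and $2\nu$ and zeros elsewhere. If $B_\nu=0$, these two columns are exchanged.

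The entries of $G$ are nonnegative integers, and all row and column sums equal $P$. By König's theorem such a matrix is a sum of $P$ permutation matrices. So there are permutations $\phi_1,\dots,\phi_P$ with $G_{\mu l}=\#\{i:\phi_i(\mu)=l\}$. Replace the group by the single block

$$\mathbf v'_\mu=P^{-1/2}\sum_i\mathbf v_{i,\phi_i(\mu)},\qquad\mu=1,\dots,P .$$

The new system is orthonormal, and each of its candidates is a candidate of the old system.

Let $\mathbf h$ be any candidate after the last stage. It is then a candidate after every stage. Suppose that after stage $j$ it uses $\mathbf v'_\mu$ in the group above. Since $\mathbf c_l^T\mathbf v'_\mu=G_{\mu l}/P$,

$$\mathbf h^T\mathbf u^{(\nu)}=\delta_j(1-G_{\mu,2\nu}).$$

This equals $y^{(\nu)}$ unless $B_\nu=1$ and $\mu\in\{2\nu-1,2\nu\}$, which happens at most once per group. In that case it equals $\delta_j(1-P/2)\le0$, so the residual under $f_+$ is $\delta_j$. For $P=4$ the value is $-\delta_j$, whose modulus is the observed output. ∎

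*Proof of Theorem 2:* For $A\ge1$ take $P_j=2\lceil Aj\ln(j+2)\ln\ln(j+20)\rceil$. We have $n_j\delta_j^2=P_j^{-2}$ and $\log_2(2/\delta_j)\le2j\log_2P_j$. Hence, for every $J$,

$$\sum_te_t^2\log_2\frac2{|e_t|}\le\sum_{j\geq 1}\frac{2j\log_2P_j}{P_j^2}\le C\,\frac{1+\ln A}{A^2}\sum_{j\ge1}\frac1{j\ln(j+2)\,(\ln\ln(j+20))^2}.$$

The last series converges, so the right side is at most $\varepsilon$ for large $A$. With $A$ fixed, $\sum_j1/P_j$ diverges, so the expected loss exceeds $H$ for large $J$. ∎

## III. Applications

### A. Disturbances of Bounded Energy

Consider all datasets of order $d$ for which some monotone model has $\sum_te_t^2\le E$. Let $\mathcal V(d,E)$ be the minimax total loss over them, when the predictor knows $d$ and $E$. Define $\mathcal W(d,E)$ in the same way, without requiring monotonicity.

**Corollary 1 (Minimax Loss)** *For all $d\ge16$ and $E\ge0$,*

$$\frac1C\Big(1+E+\sqrt{\frac{E\ln d}{\ln\ln d}}\Big)\le\mathcal V(d,E)\le C\Big(1+E+\sqrt{E\ln d\,\ln\ln d}\Big),$$

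$$\frac1C(E+\ln d)\le\mathcal W(d,E)\le C(E+\ln d).$$

At unit disturbance energy the loss is therefore $(\ln d)^{1/2+o(1)}$ for monotone Wiener models. This lies strictly between the constant loss of linear models and the loss $\Theta(\ln d)$ of general Wiener models.

*Proof: Upper bounds.* The 1-Lipschitz functions $[-1,1]\to[0,1]$ have a $\gamma_k/4$-net $F_k$ in the supremum norm with $\ln|F_k|\le C2^k$ [15]. In this proof extend such functions by constants outside $[-1,1]$.

A *plain* rule scores the cells of scale $k$ by the output of one pool, which is updated whenever one of these cells is. Its experts are $(\omega,\hat f)\in\mathbb R^d\times F_k$, with advice $\mathrm{sign}(\hat f(\omega^T\mathbf u_t)-c)$ and rate $1/\gamma_k$. The prior is $\mathcal N(0,(\gamma_k^2/64+1/d)I_d)$ times the uniform measure.

Let $Q$ be $\mathcal N(\mathbf h,\gamma_k^2I_d/64)$ times the point mass at the net element nearest to $f$. Its divergence $\kappa_k$ from the prior is at most $\frac d2\ln(1+64\cdot4^k/d)+C2^k$. Since $\ln(1+x)\le\min(x,\sqrt x)$,

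$$\gamma_k^2\kappa_k\le\min\big(32,\,4\sqrt d\,2^{-k}\big)+C2^{-k}. \tag{12}$$

At a clean update, (4) shows that the advice equals $b_t$ unless $|(\omega-\mathbf h)^T\mathbf u_t|\ge3\gamma_k/4$. By Chebyshev's inequality this exception has $Q$-probability at most $1/36$. Lemma 2 and $b_ts_t\le0$ then give, for the updates of scale $k$,

$$\tfrac49\,\#\{\text{clean}\}\le\tfrac32\,\#\{\text{corrupted}\}+\kappa_k. \tag{13}$$

Monotonicity was not used here. Multiply (13) by $\gamma_k^2$ and recall that $\rho_t^2<e_t^2$ at corrupted updates. The sum of (12) over all $k$ is $O(\ln d)$. So using the plain rule at every scale gives the upper bound on $\mathcal W$, by Lemma 1.

For $\mathcal V$, use the plain rule only for $k>N=\lceil\log_2d\rceil$. By (12) and (13) these scales contribute $O(1+E)$. For $k\le N$ use Definition 4 with $K_k=\min(K,2^{(k-1)/2})$, where $1\le K\le\Lambda=\ln d\,\ln\ln d$. In Lemma 4 we then have $D\le KE$ and

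$$\sum_{k\le N}\frac{\ell_k}{K_k}\le C+\frac{N\ln(2NK)}K\le C\Big(1+\frac\Lambda K\Big).$$

The loss is thus at most $C(1+KE+\Lambda/K)$. Take $K$ to be the point of $[1,\Lambda]$ nearest to $\sqrt{\Lambda/E}$, with $K=\Lambda$ if $E=0$.

*Lower bounds.* One unit input $\mathbf u$, with $f_+$ and $\mathbf h=\pm\mathbf u$ chosen at random, forces loss $1/4$. Taking $n>E$ zero inputs with independent outputs uniform on $\{0,\sqrt{E/n}\}$ forces loss $E/4$. Lemma 5 with all $P_j=4$ and $J=\lfloor\log_4d\rfloor-1$ gives $\mathcal W(d,0)\ge J/32$.

It remains to show $\mathcal V\ge\sqrt{E\lambda}/C$, where $\lambda=\ln d/\ln\ln d$. We may assume that $d$ is large and $1/\lambda\le E\le\lambda$, since otherwise $\sqrt{E\lambda}\le C(1+E)$. Apply Lemma 5 with $J=\lfloor\lambda/4\rfloor$ and all $P_j$ equal to

$$P=2\big\lceil\sqrt{\lambda/E}\,\big\rceil\le4\sqrt{\lambda/E}\le4\lambda .$$

The dimension needed is $P^{J+1}\le(4\lambda)^{\lambda/2}\le d$. The residual energy is at most $J/P^2\le E$, and the loss is at least $J/(8P)\ge\sqrt{E\lambda}/C$. ∎

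### B. IIR Filters

Let $y_t=f\big(\sum_{i=1}^tg_iu_{t-i+1}\big)+e_t$, with scalar inputs $|u_t|\le1$ and an impulse response satisfying $\sum_ii^2g_i^2\le1$. Up to a gain, which can be absorbed in $f$, this covers every stable rational filter. Set

$$\mathbf u_t=(u_t,\ u_{t-1}/2,\ \dots,\ u_1/t,\ 0,\dots),\qquad\mathbf h=(ig_i)_{i\ge1},$$

so that $r=\pi/\sqrt6$. The priors in Definition 4 are product measures, so appending zero coordinates to the inputs changes no prediction. Applying Theorem 1 with $d=n$ shows that one predictor satisfies (7) for all $n$, with no filter order to select.

## IV. Conclusions

The mistake bound of [1] extends to all Lipschitz monotone nonlinearities and to arbitrary data, with no dependence on the number of knots, the filter order or the number of samples. Each residual can be charged $e_t^2\log^p(2/|e_t|)$ precisely when $p>1$. No attempt was made to optimize the constants.

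The pools involve $d$-dimensional integrals and exponentially large sums, and we claim no efficient implementation. Some such cost may be unavoidable. Under an assumption on refuting XOR formulas, no polynomial-time learner approximates the optimal squared loss for $f_+$ within any constant factor [14]. The best dependence on the residuals attainable in polynomial time is not determined here, and neither is the exact power of $\ln\ln d$ in Corollary 1.
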